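\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ind}[1]{1_{\{#1\}}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Convergence to the mismatch capacity can be slower than any computable rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{\centering Abstract}
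\textit{We construct a finite noiseless channel and a real-valued additive decoding metric whose capacity is the logarithm of an integer, and whose best codes approach this capacity more slowly than any computable rate, at every fixed error probability below one. For each prescribed computable rate, an integer-valued metric on the same channel is slower than that rate. These results use the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick, and a known simulation theorem for tilings. Without these two tools, we give an explicit metric on another noiseless channel whose gap to capacity at block length $n$ lies between two negative powers of $\log n$. Mismatched decoding therefore has no general dispersion theorem, and the prior-optimized converse of Elkayam and Feder obeys no computable rate of convergence.}

\section{Introduction}

Finite block length theory asks how fast the best rate at length $n$ and error probability $\varepsilon$ approaches the capacity. Under maximum likelihood decoding the gap is $O(n^{-1/2})$ for every discrete memoryless channel and every $\varepsilon\in(0,1)$ \cite{strassen}, \cite{ppv}. Under a mismatched metric, standard random codes approach their own limiting rates at the same speed \cite{smg}, \cite{std}. Those rates are in general below the mismatch capacity \cite{cn}, and much less is known about the best codes; see the survey \cite{survey}.

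Somekh-Baruch \cite{sb} gave a multi-letter formula for the mismatch capacity. Elkayam and Feder \cite{ef} (see also \cite{ef26}) bounded the performance of the best code at each block length, from both sides, through the distribution function $F$ of a randomized pairwise error probability. In the matched case their converse is the minimax meta-converse. They ended by asking for the convergence rates of $F$ as the block length grows, which would give the second order and moderate deviation theory of a general metric.

This paper shows that no such rate holds in general, even when the channel and the metric are fixed and the capacity is known exactly. Our channels are noiseless, with large finite alphabets, and our metrics are additive and finite-valued. The results hold for every fixed $\varepsilon\in[0,1)$ and all large $n$.
\begin{enumerate}
\item For an explicit metric with values in $\Z[\sqrt2]$, the gap to capacity is at least $(\log n)^{-A}$ and at most $O(\log\log n/\log n)$, where $A$ is a constant (Theorem~\ref{thm:log}).
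\item For one real-valued metric, the gap is at least $1/\Gamma(n)$ for \emph{every} computable, nondecreasing, unbounded $\Gamma$. For any single such $\Gamma$, the metric can be taken integer-valued (Theorem~\ref{thm:main}). This result relies on the preprints \cite{bclv}, \cite{bcv} and on the tiling theorem of \cite{drs}, \cite{as}.
\end{enumerate}
Both results come from one pair of achievable and converse bounds. Given a local test on tuples of permutations, we build a metric under which every code of nearly optimal rate is, approximately, a permutation of its own coordinates that passes the test. The block length is the number of permuted points. Hence a test that is hard to pass on few points gives a capacity that is hard to approach.

We know of no published example in which the gap decays more slowly than every power of $n$. Alon and Lubetzky \cite{al} produced arbitrarily late jumps in zero-error rates, but their graph depends on where the jump is to occur. The closest work in technique is that of Xiao \cite{xiao}, who forces permutations out of nearly optimal inputs and uses \cite{bclv}, \cite{bcv} to prove that the quantum capacity is not a computable function of the channel. That result also compares different channels, whereas we need one metric that works at every precision.

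We borrow several other ideas. The converse rests on the theorem of Friedgut, Kalai and Naor \cite{fkn}, \cite{adfs}, applied after random restrictions in the spirit of \cite{eklm}. The explicit example was suggested by Slofstra's finite presentation whose approximate solutions must be very large \cite{slofstra}, and it uses Barrington's commutator trick \cite{barrington}. The self-referential machine in the last proof is modeled on the one in \cite{mipre}.

Section~\ref{sec:background} gives the definitions. Section~\ref{sec:metric} constructs the metric and proves the achievable bound, and Section~\ref{sec:converse} proves the converse. Section~\ref{sec:slow} applies the bounds to two tests. Section~\ref{sec:discussion} discusses what remains open. Four auxiliary lemmas are proved in the appendix.

\section{Notation and Background}\label{sec:background}

\subsection{Notation}
Bold letters denote sequences and arrays, $d_H$ is the Hamming distance, and $[n]=\{1,\dots,n\}$. Logarithms are natural. The letter $K$ denotes a positive constant that may change from line to line. It depends only on the test under consideration, and not on $n$ or on the slope $\alpha$ defined below.

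\subsection{Mismatched decoding over the noiseless channel}
The channel has a finite alphabet $\cX$, and its output equals its input. The decoder selects a codeword that maximizes $m(\bx,\by)=\sum_i m(x_i,y_i)$, breaking ties uniformly at random. Let $M^*(n,\varepsilon)$ be the largest size of a code of length $n$ with average error probability at most $\varepsilon$. The \textbf{mismatch capacity} $C$ is the supremum of the rates achievable with vanishing error probability. The \textbf{gap} is
\begin{equation}
\Delta_n(\varepsilon)=C-\frac1n\log M^*(n,\varepsilon).
\end{equation}

Our metrics have the form $m(x',x)=-d(x,x')$ with $d(x,x)=0$, and $d$ is extended additively to words. A set of words is \textbf{admissible} if $d(\bx,\bx')\ge0$ for all ordered pairs in it.

\begin{lemma}\label{lem:adm}
A code with $d(\bx,\bx')>0$ for all pairs of different messages has no errors. A code of size $M$ and error probability at most $\varepsilon$ contains an admissible set of size at least $(1-\varepsilon)M$.
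\end{lemma}
\begin{proof}
The first claim is immediate. For the second, the distinct codewords that are decoded correctly with positive probability form an admissible set. The success probabilities of messages that share a codeword sum to at most one.
\end{proof}

We recall the quantity of \cite{ef}. For a prior $Q$ on $\cX^n$, let
\[
p_e=Q\{\bx':m(\bx',\by)>m(\bx,\by)\}+U\cdot Q\{\bx':m(\bx',\by)=m(\bx,\by)\},
\]
where $\bx$ is drawn from $Q$, $\by$ is the output, and $U$ is uniform on $[0,1]$. Put $F(s)=\Pr\{p_e\ge \exp(-s)\}$ and $F_n(R)=\inf_Q F(nR)$. By the clipped union bound of \cite{ef}, a random code of size $M$ has error probability at most
\begin{equation}\label{eq:rcu}
\E\min\{1,(M-1)p_e\}\le F(s)+(M-1)\exp(-s).
\end{equation}

\subsection{Tests on permutations}
The following notion extends the subgroup tests of \cite{bclv} by colors and by one frequency constraint.

\begin{definition}
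A \textbf{test} consists of generators $g_1,\dots,g_k$, a finite set $T$ of colors, a marking $\mu:T\to\{0,1\}$, and a \textbf{rule}. The rule is a Boolean combination of finitely many statements ``$wv=v$'' and ``$t(wv)\in A$'' about a vertex $v$. Here $A\subseteq T$, and $w$ is a word in the generators and their inverses.

A \textbf{structure} of size $n$ assigns a permutation of $[n]$ to each generator and a color $t(v)$ to each vertex $v\in[n]$. A vertex is \textbf{bad} if the rule fails at it. We write $\mu(v)$ for $\mu(t(v))$.
\end{definition}

Fix a \textbf{slope} $\alpha\in[0,1]$, the desired frequency of marks along $g_1$. For $\psi:[n]\to\{-1,0,1\}$, let $\partial\psi$ be the number of vertices with $\psi(v)\ne\psi(g_1^{-1}v)$. The \textbf{imbalance} of a structure is
\begin{equation}\label{eq:imb}
D=\max_\psi\Big\{\sum_v\psi(v)(\mu(v)-\alpha)-2\,\partial\psi\Big\}\ \ge0 .
\end{equation}

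\begin{definition}
The \textbf{defect} of a structure is $(\#\{\text{bad vertices}\}+D)/n$. The least defect of a structure of size $n$ is denoted by $\lambda_n$.

A path along $g_1$ is \textbf{balanced} if $|\sum(\mu(v)-\alpha)|\le1$ on each of its intervals. For $0<\theta\le1$, a \textbf{$\theta$-model} is a structure that has at most $\theta n$ bad vertices and whose $g_1$-cycles can be cut into at most $\theta n$ balanced paths.
\end{definition}

The sequence
\begin{equation}\label{eq:sturm}
\omega^\alpha_j=\lfloor (j+1)\alpha\rfloor-\lfloor j\alpha\rfloor
\end{equation}
is balanced. A $\theta$-model of size $n_0$ yields a $\min\{1,\theta+n_0/n\}$-model of every size $n$: take disjoint copies and add fewer than $n_0$ fixed points.

\begin{lemma}\label{lem:window}
Let $\Sigma_l(v)=\sum_{j=0}^{l-1}(\mu(g_1^jv)-\alpha)$. At most $lD$ vertices have $|\Sigma_l(v)|\ge5$.
\end{lemma}
\begin{proof}
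Let $\xi(v)$ be the sign of $\Sigma_l(v)$ at these vertices, and $0$ elsewhere. Put $\bar\psi(v)=\frac1l\sum_{j<l}\xi(g_1^{-j}v)$ and $\psi=\operatorname{sign}(\bar\psi)\Ind{|\bar\psi|>U}$, with $U$ uniform on $[0,1]$. Then $\E\psi=\bar\psi$, and
\[
\E\,\partial\psi\le\sum_v|\bar\psi(v)-\bar\psi(g_1^{-1}v)|\le\frac2l\sum_v|\xi(v)|.
\]
Hence $lD\ge\sum_v(\xi(v)\Sigma_l(v)-4|\xi(v)|)\ge\sum_v|\xi(v)|$.
\end{proof}

A rule is \textbf{simple} if it has one of the following forms, with $w$ a nonempty word:
\[
\text{(E)}\quad t(v)\in A\ \Rightarrow\ wv=v,\qquad\qquad
\text{(C)}\quad t(v)\in A\ \Rightarrow\ t(wv)\in A'.
\]

\begin{lemma}\label{lem:normal}
By enlarging the set of colors, the rule of any test can be replaced by a conjunction of simple rules. For every slope, this changes neither $\lambda_n$ nor the sizes at which $\theta$-models exist.
\end{lemma}
The proof is in the appendix.

\section{A decoding metric for a general test}\label{sec:metric}

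Fix a test whose rule is a conjunction of simple rules, and let $\ell\ge1$ be the total length of their words. We first express the test as an energy on edge labels, and then turn the energy into a metric.

\subsection{The energy}
Let $p=9\cdot2^\ell+1$. A \textbf{label} is an element of $\Z_p$. Each label carries a list of \textbf{tracks}: two values $\psi,\chi\in\{-1,0,1\}$, and one bit for each letter of the word of each simple rule. The labels $0$ and $1$ both carry the all-zero list. The other $p-2$ labels correspond bijectively to the nonzero lists. When we describe a label by its tracks, the all-zero list means the label $0$.

Each vertex $v\in[n]$ has $k$ out-ports and $k$ in-ports, both indexed by pairs $(v,a)$ with $a\in[k]$. A \textbf{wiring} is a bijection $\pi$ from the out-ports to the in-ports. A structure defines the wiring $(v,a)\mapsto(g_av,a)$. A \textbf{labeling} is an array $\bu\in\Z_p^{[n]\times[k]}$ on the out-ports, and $\pi\bu$ is the array that arrives at the in-ports. Thus a vertex sees a pair $(u,\tilde u)\in\Z_p^k\times\Z_p^k$ of outgoing and incoming labels. Call this pair \textbf{free} in two cases:
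\begin{itemize}
\item all $2k$ labels equal $1$;
\item the labels outside port $1$ equal $0$, and each of $u_1,\tilde u_1$ either equals $0$ or has $\psi$ as its only nonzero track.
\end{itemize}

Consider a simple rule with word $w=s_l\cdots s_1$. If $s_j=g_a$, let $\mathrm{out}_j$ and $\mathrm{in}_j$ be the bits that $u_a$ and $\tilde u_a$ carry on the track of this letter. If $s_j=g_a^{-1}$, exchange the two. In a structure,
\begin{equation}\label{eq:track}
\mathrm{in}_j(s_jv)=\mathrm{out}_j(v),
\end{equation}
and the bits $\mathrm{out}_j(v)$ can be prescribed arbitrarily. The energy of the rule at a vertex of color $t$ is
\[
H_{\rm rule}=\sum_{j=1}^{l-1}\Ind{\mathrm{in}_j\ne \mathrm{out}_{j+1}}+
\begin{cases}
-\Ind{t\in A}\Ind{\mathrm{in}_l\ne\mathrm{out}_1}&\text{for (E)},\\
\Ind{t\in A'}\,\mathrm{in}_l-\Ind{t\in A}\,\mathrm{out}_1&\text{for (C)}.
\end{cases}
\]
The \textbf{local energy} is
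\begin{align}\label{eq:energy}
H(t,u,\tilde u)={}&\Ind{(u,\tilde u)\text{ is not free}}
+2\cdot\Ind{\psi(u_1)\ne\psi(\tilde u_1)}-\psi(u_1)(\mu(t)-\alpha)\notag\\
&+(2\ell+1)\Big[\sum_{a=1}^k a\big(\chi(u_a)-\chi(\tilde u_a)\big)+\sum_{\rm rules}H_{\rm rule}\Big].
\end{align}
Note that $H(t,0,0)=H(t,\one,\one)=0$. Given a coloring and a wiring, $\cE(\bu)$ is the sum of the local energies of all vertices.

\begin{proposition}\label{prop:energy}\mbox{}
\begin{enumerate}
\item If $s$ wires of a wiring join ports with different indices $a$, then $\min_\bu\cE(\bu)\le-s$.
\item In a structure, $\min_\bu\cE(\bu)\le-D$. If a simple rule fails at $s$ vertices, then also $\min_\bu\cE(\bu)\le-s/3$.
\item In a $\theta$-model, at most $\exp(Kn\theta\log(2/\theta))$ labelings have $\cE(\bu)\le0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) On a wire from index $a$ to index $a'$ put $\chi=\operatorname{sign}(a'-a)$, and set all other tracks to zero. The bracket in \eqref{eq:energy} sums to at most $-s$, and at most $2s$ vertices are not free.

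(2) Put a maximizer of \eqref{eq:imb} on the track $\psi$ of port $1$, and set everything else to zero. All vertices are then free, and the energy is $-D$.

Now fix a simple rule. Let $c(v)$ count the mismatches $\mathrm{in}_j\ne\mathrm{out}_{j+1}$ at the vertices $s_j\cdots s_1v$, $1\le j<l$. By \eqref{eq:track}, $c(v)\ge|\mathrm{in}_l(wv)-\mathrm{out}_1(v)|$. Since words act as permutations, the total energy of the rule is the sum over $v$ of
\begin{equation}\label{eq:traj}
\begin{cases}
c(v)-\Ind{t(v)\in A}\Ind{\mathrm{in}_l(v)\ne\mathrm{out}_1(v)}&\text{for (E)},\\
c(v)+\Ind{t(wv)\in A'}\,\mathrm{in}_l(wv)-\Ind{t(v)\in A}\,\mathrm{out}_1(v)&\text{for (C)}.
\end{cases}
\end{equation}
For (C), let $J$ be the set of the $s$ violating vertices. For (E), let $J$ be a subset of them with $wJ\cap J=\emptyset$ and $|J|\ge s/3$. It exists because the nontrivial cycles of $w$ can be properly colored with three colors. Set $\mathrm{out}_j=1$ exactly on $s_{j-1}\cdots s_1J$, and set all other tracks to zero. Then \eqref{eq:traj} equals $-1$ on $J$ and is nonpositive elsewhere. At most $2\ell|J|$ vertices are not free, so $\cE\le-|J|$.

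(3) The term \eqref{eq:traj} is nonnegative if $v$ obeys the rule, and is at least $-1$ otherwise. The terms with $\chi$ cancel. Cutting the balanced paths wherever $\psi$ changes leaves at most $\theta n+\partial\psi$ intervals, so $\sum_v\psi(v)(\mu(v)-\alpha)\le\theta n+\partial\psi$. Therefore
\[
\cE(\bu)\ge\#\{\text{vertices that are not free}\}+\partial\psi-K\theta n .
\]
Call a vertex exceptional if it is not free or if $\psi$ changes there. If $\cE(\bu)\le0$, at most $K\theta n$ vertices are exceptional. At every other vertex, $\tilde u_1$ determines all outgoing labels. So $\bu$ is determined by the set of exceptional vertices, their outgoing labels, and the outgoing labels of one vertex on each $g_1$-cycle. There are at most $\theta n$ such cycles, and the count follows.
\end{proof}

\subsection{The metric and the achievable bound}
Let $\cX=\Z_p^k\times\Z_p^k\times T$, and write a letter as $x=(z,f,t)$. Define $\kappa$ on $\Z_p$ by $\kappa(0)=0$, $\kappa(1)=-1$, $\kappa(-1)=3$, and $\kappa=1$ elsewhere. Let $B$ be a positive integer that bounds $|H|$ for all $\alpha\in[0,1]$, and let $L=(2p^2+1)B$. For letters $x,x'$ put $u=z'-z$ and $\tilde u=f'-f$, and define
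\begin{equation}\label{eq:metric}
d(x,x')=L\Big[\sum_{a=1}^k\big(\kappa(u_a)-\kappa(\tilde u_a)\big)-\Ind{t\ne t'}\Big]+H(t,u,\tilde u).
\end{equation}
The resulting metric is $m_\alpha=m^{(0)}+\alpha m^{(1)}$, where $m^{(0)}$ and $m^{(1)}$ are integer-valued and do not depend on $\alpha$. Put $C_0=k\log p$.

For a wiring $\pi$, an array $\mathbf{c}$ and a coloring $\mathbf{t}$, consider the words $\hat\bx(\bz)=(\bz,\pi\bz+\mathbf{c},\mathbf{t})$. Between two such words the terms with $\kappa$ cancel, so
\begin{equation}\label{eq:cancel}
d\big(\hat\bx(\bz),\hat\bx(\bz+\bu)\big)=\cE(\bu).
\end{equation}

\begin{theorem}[Achievability]\label{thm:ach}
If there is a $\theta$-model of size $n$, then under $m_\alpha$
\begin{equation}
\frac1n\log M^*(n,0)\ge C_0-K\theta\log\frac2\theta .
\end{equation}
\end{theorem}
\begin{proof}
Use the wiring and coloring of the model, with $\mathbf{c}=0$. Let $\mathcal B=\{\bu:\cE(\bu)\le0\}$. A greedy choice gives at least $p^{kn}/(2|\mathcal B|)$ arrays $\bz$, no two of which differ by an element of $\mathcal B$. By \eqref{eq:cancel} and Lemma~\ref{lem:adm}, their words $\hat\bx(\bz)$ form a code without errors. Apply Proposition~\ref{prop:energy}(3). The factor $2$ is absorbed because $\theta n\ge1$.
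\end{proof}

\section{General Converse}\label{sec:converse}

The next theorem says that the codes just constructed are essentially the only good ones. The same metric serves at every precision, which is what allows us to draw conclusions as $n\to\infty$.

\begin{theorem}[Converse]\label{thm:conv}
There is a constant $c>0$, depending only on the test, with the following property. For every slope $\alpha$, every $n$ and every $\varepsilon\in[0,1)$, the number
\[
\delta=C_0-\frac1n\log\big((1-\varepsilon)M^*(n,\varepsilon)\big),
\]
computed under $m_\alpha$, is nonnegative and satisfies
\begin{equation}
\lambda_n\le K\delta^{c}.
\end{equation}
\end{theorem}

The proof has three steps.
\begin{enumerate}
\item A good code is close to the graph of a map $\bz\mapsto(f,t)$. This map expands distances by at most a factor $1+p^{-2}$ and commutes with adding $\one$, up to small errors.
\item Such a map is close to a wiring with a constant coloring. The factor $1+p^{-2}$ is removed by an integrality argument.
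\item All energies of this wiring are almost nonnegative, so it almost passes the test.
\end{enumerate}
We begin with the second step.

\subsection{Rigidity}
Give $\Z_p^I$ the uniform distribution. Every real function on it has the orthogonal (Efron--Stein) decomposition $h=\sum_{S\subseteq I}h_S$, where $h_S$ depends on the coordinates in $S$ and has mean zero in each of them \cite[Ch.~8]{odonnell}. For a function $y$ with values in a finite set, define
\[
W_S(y)=\sum_b\|(\Ind{y=b})_S\|_2^2,\qquad
\Var(y)=\sum_{S\ne\emptyset}W_S(y),\qquad
\nu(y)=\sum_{|S|\ge2}W_S(y).
\]
Thus $\Var(y)$ is the probability that $y$ differs at two independent points. We need the following form of the theorem of \cite{fkn}, \cite{adfs}. A proof is included in the appendix.

\begin{lemma}\label{lem:fkn}
There is $K_0\ge1$, depending only on $p$ and $|T|$, such that every function $y$ from $\Z_p^I$ to $\Z_p$ or $T$ satisfies $\Pr\{y\ne\phi\}\le K_0\nu(y)$ for some $\phi$ that depends on at most one coordinate.
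\end{lemma}

\begin{lemma}\label{lem:rigid}
Let $N=kn$, and let $\bZ$ be uniform on $\Z_p^N$. Let $y=(f,t):\Z_p^N\to\Z_p^N\times T^n$, and let $\rho\ge0$ satisfy $\E\rho(\bZ)\le\tau n$ with $\tau>0$. Suppose that for all $\bz,\bz'$,
\begin{align}
d_H(y(\bz),y(\bz'))&\le(1+p^{-2})\,d_H(\bz,\bz')+\rho(\bz)+\rho(\bz'),\label{eq:lip}\\
d_H(f(\bz+\one),f(\bz)+\one)&\le\rho(\bz)+\rho(\bz+\one).\label{eq:shift}
\end{align}
Then there are a wiring $\pi$, an array $\mathbf{c}$ and a coloring $\mathbf{t}$ such that
\[
\E\,d_H\big(y(\bZ),(\pi\bZ+\mathbf{c},\mathbf{t})\big)\le K\tau^{\gamma}n,\qquad \gamma=1/(6K_0).
\]
\end{lemma}
\begin{proof}
We may assume $\tau\le1/2$. Put $\sigma=1-1/p$, and let $y_j$ range over the $N+n$ coordinates of $y$.

\emph{An inequality on subcubes.} Fix $I\subseteq[N]$ and the coordinates of $\bz$ outside $I$. On this subcube let $\bar\rho$ be the mean of $\rho$, and let $\nu=\sum_j\nu(y_j)$. Let $\phi_j$ approximate $y_j$ as in Lemma~\ref{lem:fkn}. For $i\in I$, let $b_i$ be the sum of $\Var(\phi_j)$ over those $\phi_j$ that depend on coordinate $i$.

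Resample the coordinates in $I'=\{i:b_i>\sigma\}$ and average \eqref{eq:lip}. This gives
\[
\sum_{i\in I'}b_i\le(1+p^{-2})\sigma|I'|+2\bar\rho+2K_0\nu .
\]
Both $b_i$ and $\sigma$ are integer multiples of $2p^{-2}$, so $b_i-\sigma\ge2p^{-2}$ on $I'$. Hence $p^{-2}\sigma|I'|\le\frac12\sum_{I'}(b_i-\sigma)$, and
\begin{equation}\label{eq:excess}
\sum_{i\in I}(b_i-\sigma)_+\le4\bar\rho+4K_0\nu .
\end{equation}
Since $\Var(y_j)\le\Var(\phi_j)+2\Pr\{y_j\ne\phi_j\}$, on the subcube we have
\begin{equation}\label{eq:subcube}
\sum_j\Var(y_j)\le\sigma|I|+4\bar\rho+6K_0\nu .
\end{equation}

\emph{A differential inequality.} Let $W_S=\sum_jW_S(y_j)$ on the whole cube, and put
\[
V(s)=\sum_SW_S\big(1-(1-s)^{|S|}\big).
\]
Let $I$ contain each coordinate independently with probability $s$, and choose the coordinates outside $I$ uniformly. On average, the restriction moves the weight $W_S$ to the set $S\cap I$. So the left side of \eqref{eq:subcube} has mean $V(s)$, and $\nu$ has mean
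\[
\sum_SW_S\Pr\{|S\cap I|\ge2\}=V(s)-sV'(s).
\]
Put $G(s)=V(s)-\sigma Ns+4\tau n$. The average of \eqref{eq:subcube} reads $G\le8\tau n+6K_0(G-sG'-4\tau n)$. As $K_0\ge1$, this implies $sG'\le(1-\gamma)G$. Thus $s^{\gamma-1}G(s)$ is nonincreasing.

Resampling all of $I$ in \eqref{eq:lip} gives $V(s)\le(1+p^{-2})\sigma Ns+2\tau n$, so $G(\tau)\le(k+6)\tau n$. With $\beta=\tau^\gamma$ we obtain
\begin{equation}\label{eq:Vup}
V(s)\le\sigma Ns+(k+6)\beta n,\qquad \tau\le s\le1 .
\end{equation}

\emph{The whole cube.} Let $\epsilon_j=\Pr\{f_j(\bZ+\one)\ne f_j(\bZ)+1\}$. By \eqref{eq:shift}, $\sum_j\epsilon_j\le2\tau n$. The probabilities of consecutive values of $f_j$ differ by at most $\epsilon_j$. So none exceeds $1/p+p\epsilon_j$, and $\Var(f_j)\ge\sigma-p\epsilon_j$. Hence
\[
V(1)\ge\sigma N-2p\tau n+\sum_v\Var(t_v).
\]
Comparing this with \eqref{eq:Vup} at $s=1$ and $s=1/2$ gives
\[
\sum_v\Var(t_v)\le K\beta n,\qquad
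\frac14\sum_{|S|\ge2}W_S\le V(1/2)-\frac12V(1)\le K\beta n .
\]
By the first bound, some value $\mathbf{t}$ of $t$ satisfies $\E\,d_H(t(\bZ),\mathbf{t})\le K\beta n$. By the second, the approximations $\phi_j$ for $I=[N]$ have total error at most $K\beta n$, and the right side of \eqref{eq:excess} is at most $K\beta n$.

Consider the approximation $\phi_j$ of a coordinate $f_j$. Either it has the form $z_i+c_j$, or $\phi_j(\bZ+\one)\ne\phi_j(\bZ)+1$ with probability at least $1/p$. The second case occurs for at most $K\beta n$ indices $j$. If $r_i$ indices of the first kind use $z_i$, then $b_i\ge r_i\sigma$, so $\sum_i(r_i-1)_+\le K\beta n$ by \eqref{eq:excess}. After discarding $K\beta n$ indices, the map $j\mapsto i$ is therefore injective. Extend it to a bijection to obtain $\pi$, and choose the missing $c_j$ arbitrarily.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}
Let $|\cdot|$ denote Hamming weight. We have $\kappa(b)+\kappa(-b)=2$ for $b\ne0$, and $|H(t,u,\tilde u)|\le B(|u|+|\tilde u|)$. So for any two letters,
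\begin{equation}\label{eq:sym}
d(x,x')+d(x',x)\le2(L+B)|u|-2(L-B)\big(|\tilde u|+\Ind{t\ne t'}\big).
\end{equation}
Also, $\kappa(1)=-1$ is the only negative value of $\kappa$, and $H(t,\one,\one)=0$. Hence
\begin{equation}\label{eq:one}
u=\one\quad\Rightarrow\quad d(x,x')\le-(L-B)\,|\tilde u-\one| .
\end{equation}

By Lemma~\ref{lem:adm} there is an admissible set of size at least $p^N\exp(-\delta n)$. By \eqref{eq:sym}, its words have different components $\bz$. This proves $\delta\ge0$. If $\delta=0$, run the argument below with an arbitrarily small positive $\delta$.

Let $\mathcal Z$ be the set of these components. The bounded differences inequality gives
\[
\exp(-\delta n)\le\Pr\{\bZ\in \mathcal Z\}\le\exp\big(-2(\E\,d_H(\bZ,\mathcal Z))^2/N\big),
\]
so $\E\,d_H(\bZ,\mathcal Z)\le K\sqrt\delta\,n$. For each $\bz$ choose a word of the admissible set whose first component is nearest to $\bz$, and let $y(\bz)$ be its other two components. The word $\bx(\bz)=(\bz,y(\bz))$ differs from the chosen word in at most $d_H(\bz,\mathcal Z)$ letters. With $\rho(\bz)=2\max|d|\cdot d_H(\bz,\mathcal Z)$, where the maximum is over pairs of letters, admissibility gives
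\begin{equation}\label{eq:almost}
d(\bx(\bz),\bx(\bz'))\ge-\rho(\bz)-\rho(\bz')\qquad\text{for all }\bz,\bz'.
\end{equation}
Since $(L+B)/(L-B)=1+p^{-2}$ and $L-B\ge1$, the bounds \eqref{eq:sym}--\eqref{eq:almost} imply \eqref{eq:lip} and \eqref{eq:shift}, with $\tau=K\sqrt\delta$.

Put $c=\gamma/2$. Lemma~\ref{lem:rigid} provides words $\hat\bx(\bz)=(\bz,\pi\bz+\mathbf{c},\mathbf{t})$ with $\E\,d_H(\bx(\bZ),\hat\bx(\bZ))\le K\delta^cn$. Average \eqref{eq:almost} over the pair $(\bZ,\bZ+\bu)$ and use \eqref{eq:cancel}. Assuming $\delta\le1$, as we may, this gives
\begin{equation}\label{eq:lowenergy}
\cE(\bu)\ge-K\delta^cn\qquad\text{for every labeling }\bu.
\end{equation}
By Proposition~\ref{prop:energy}(1), at most $K\delta^cn$ wires join ports with different indices. Among their ends, each index occurs equally often on out-ports and on in-ports. We can therefore reconnect them so that $\pi$ comes from a structure, and \eqref{eq:lowenergy} remains valid with a larger $K$. By Proposition~\ref{prop:energy}(2), this structure has defect at most $K\delta^c$. \hfill$\square$

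\medskip
In particular, suppose that $\theta$-models exist for arbitrarily small $\theta$. Theorems~\ref{thm:ach} and~\ref{thm:conv} then give
\begin{equation}\label{eq:gap}
C=C_0,\qquad \Delta_n(\varepsilon)\to0,\qquad
\Delta_n(\varepsilon)\ge\Big(\frac{\lambda_n}{K}\Big)^{1/c}-\frac1n\log\frac1{1-\varepsilon}.
\end{equation}

\section{Slow convergence}\label{sec:slow}

By \eqref{eq:gap}, it remains to find tests that have arbitrarily good models but for which $\lambda_n$ decays slowly.

\subsection{An explicit example}

\begin{theorem}\label{thm:log}
There are a finite noiseless channel, an additive metric with values in $\Z[\sqrt2]$, and constants $A,K$ such that $C$ is the logarithm of an integer and, for every $\varepsilon\in[0,1)$ and all large $n$,
\begin{equation}
(\log n)^{-A}\le\Delta_n(\varepsilon)\le K\,\frac{\log\log n}{\log n}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\alpha=\sqrt2-1$, and let $G$ be the alternating group on five letters. The generators are $g=g_1$, $h$, and $a_{\gamma,b}$ for $\gamma\in G$, $b\in\{0,1\}$. A color is a pair $(\mu,\xi)\in\{0,1\}\times G$. The rule at $v$ requires
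\[
ghv=hgv,\qquad\mu(hv)=\mu(gv),\qquad\xi(hv)=\xi(v),
\]
and, for each $a=a_{\gamma,b}$,
\[
agv=gav,\qquad\mu(av)=\mu(v),\qquad
\xi(av)=\begin{cases}\gamma\,\xi(v)&\text{if }\mu(v)=b,\\ \xi(v)&\text{otherwise.}\end{cases}
\]

\emph{Models.} Take the vertices $(\zeta,i,j)\in G^{\Z_r}\times\Z_r\times\Z_r$, and regard the first $r$ terms of \eqref{eq:sturm} as a function $\omega$ on $\Z_r$. Let $g$ increase $j$ and let $h$ increase $i$. Color the vertex by $(\omega_{i+j},\zeta_j)$. Let $a_{\gamma,b}$ multiply $\zeta_{j'}$ on the left by $\gamma$ for every $j'$ with $\omega_{i+j'}=b$. No vertex is bad, and one cut makes each $g$-cycle balanced. So this is a $(1/r)$-model of size $60^rr^2$. Taking $r=\lfloor\frac1{10}\log n\rfloor$ in Theorem~\ref{thm:ach} gives the upper bound, and \eqref{eq:gap} applies.

\emph{Small defect forces large size.} Consider a structure of size $n$ and defect $\beta$. Fix $r\ge2$, put $R=15r^2$, and let $v$ be a uniform vertex. Define
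\[
\omega(v)=(\mu(g^jv))_{0\le j<R+r},\qquad \zeta(v)=(\xi(g^jv))_{0\le j<r}\in G^r ,
\]
and let $P_\omega$ be the law of $\zeta(v)$ given $\omega(v)=\omega$. We will show that some $P_\omega$ is nearly uniform if $\beta$ is small.

For $J\subseteq\{0,\dots,r-1\}$, let $\gamma_J\in G^r$ equal $\gamma$ on $J$ and the identity elsewhere. For $0\le i<R$, let $J(i,b)=\{0\le j<r:\omega_{i+j}=b\}$.

Put $v'=h^{-i}a_{\gamma,b}h^iv$. Each of the vertices $g^jh^{i'}v$ and $g^jh^{i'}v'$ with $|j|\le3R$ and $0\le i'\le i$ is uniform. So none of them is bad, except with probability $KR^2\beta$. If none is bad, the rule gives, for $|j|\le R+r$,
\[
\mu(g^jh^iv)=\mu(g^{i+j}v),\qquad \xi(g^jh^iv)=\xi(g^jv),\qquad g^jh^iv'=a_{\gamma,b}\,g^jh^iv ,
\]
and the first two identities also hold for $v'$. It follows that $\omega(v')=\omega(v)$ and $\zeta(v')=\gamma_{J(i,b)}\zeta(v)$. Since $v'$ is uniform, summing over $i,\gamma,b$ gives
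\begin{equation}\label{eq:tv}
\E_\omega\sum_{i,\gamma,b}\big\|P_\omega-\gamma_{J(i,b)}P_\omega\big\|_{TV}\le Kr^6\beta .
\end{equation}

Call $\omega$ \emph{separating} if for all $0\le j<j'<r$ there is $0\le i<R$ with $\omega_{i+j}\ne\omega_{i+j'}$. Suppose this fails for $j,j'$, and put $q=j'-j$. The window of length $15q^2$ that starts at $j$ then consists of $15q$ copies of one word of length $q$. The distance from $q\sqrt2$ to the integers is at least $1/(3q)$, so $|\Sigma_{15q^2}(g^jv)|\ge5$. By Lemma~\ref{lem:window}, $\omega(v)$ is separating except with probability $r^2R\beta$.

Let $\omega$ be separating. Each singleton $\{j\}$ is an intersection of at most $r$ sets $J(i,b)$. Every element of $G$ is a commutator, and
\[
[\gamma_J,\gamma'_{J'}]=[\gamma,\gamma']_{J\cap J'}.
\]
A balanced tree of commutators therefore writes each $\gamma_{\{j\}}$ as a product of at most $4^{\lceil\log_2r\rceil}\le4r^2$ elements that occur in \eqref{eq:tv}. So every element of $G^r$ is a product of at most $4r^3$ of them.

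If $\beta\le r^{-9}/K$ with $K$ large, then \eqref{eq:tv} yields a separating $\omega$ for which $P_\omega$ is within $1/2$ of all its translates. It is then within $1/2$ of their average, the uniform law. Its support has at most $n$ points, so $n\ge60^r/2$. This is false for $r=\lceil\log n\rceil$ and large $n$. Hence $\lambda_n\ge(\log n)^{-9}/K$, and \eqref{eq:gap} gives the lower bound with $A=10/c$.
\end{proof}

\subsection{Slower than any computable rate}
Call $\Gamma:\mathbb N\to\mathbb N$ a \textbf{computable rate} if it is computable, nondecreasing and unbounded. Here $\mathbb N=\{1,2,\dots\}$. The following is the main result of the paper.

\begin{theorem}\label{thm:main}
There are a finite noiseless channel, an integer $q\ge2$, and integer-valued additive metrics $m^{(0)},m^{(1)}$ such that the metrics $m_\alpha=m^{(0)}+\alpha m^{(1)}$ have the following properties.
\begin{enumerate}
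\item For some real $\alpha$ the capacity is $\log q$ and, for every computable rate $\Gamma$ and every $\varepsilon\in[0,1)$,
\begin{equation}\label{eq:main}
\log M^*(n,\varepsilon)\le n\log q-\frac{n}{\Gamma(n)}\qquad\text{for all large }n.
\end{equation}
\item For every computable rate $\Gamma$ there is a rational $\alpha$ for which the capacity is $\log q$ and \eqref{eq:main} holds for every $\varepsilon\in[0,1)$. A positive multiple of this metric is integer-valued.
\end{enumerate}
\end{theorem}

We use two known results. A \textbf{formula} is a rule without colors, that is, a Boolean combination of statements $wv=v$.

\begin{fact}[{\cite[Theorems 7.3 and 7.4]{bclv}, \cite{bcv}}]\label{fact:bclv}
There is an algorithm that maps a Turing machine to a formula $\Psi$ and a rational $\eta>0$ with the following properties. If the machine halts, there are finite structures in which $\Psi$ fails on an arbitrarily small fraction of the vertices. If it does not halt, $\Psi$ fails on a fraction at least $\eta$ in every finite structure.
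\end{fact}
In \cite{bclv} this is stated for a distribution on finitely many formulas, whose sofic value is $1$ in the first case and at most $1-\eta$ in the second. We take the conjunction of the formulas in its support.

\begin{fact}[{\cite{drs}, \cite{as}, improving on \cite{hochman}}]\label{fact:drs}
Let $\mathcal A$ be finite, and let $X\subseteq \mathcal A^{\Z^2}$ consist of the configurations that avoid all translates of a computably enumerable list of finite patterns. Then there are a finite set of tiles, constraints on adjacent tiles in $\Z^3$, and a map from tiles to $\mathcal A$, such that the images of the valid tilings of $\Z^3$ are exactly the elements of $X$ repeated along the third coordinate.
\end{fact}

The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:restrict}
Let $\Psi$ be a formula whose words have total length $l$, and let $V_0$ be a nonempty set of vertices of a structure. Suppose that all but $\epsilon|V_0|$ vertices of $V_0$ satisfy $\Psi$ and are mapped into $V_0$ by each generator of $\Psi$. Then there is a structure on $V_0$ in which $\Psi$ fails on a fraction at most $(l+1)\epsilon$.
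\end{lemma}

\begin{lemma}\label{lem:three}
The formulas in Fact~\ref{fact:bclv} can be taken to use only three generators $a,b,c$.
\end{lemma}

Number the Turing machines by $e\in\mathbb N$ in a standard way. Let $\Psi_{e,i}$ and $\eta_{e,i}$ be given by Lemma~\ref{lem:three} for machine $e$ run on input $i\in\mathbb N$. We combine all these formulas into one test, whose slope selects the machines to be checked.

\begin{proposition}\label{prop:universal}
There are a test and a computable array of positive integers $K_{e,i}$ such that the following holds for every $\cS\subseteq\mathbb N$, at the slope $\alpha=\sum_{e\in\cS}4^{-e}$.
\begin{enumerate}
\item If every machine in $\cS$ halts on every input, there are $\theta$-models for arbitrarily small $\theta$.
\item If $e\in\cS$, then for all $i$ and $n$ there is a structure of size at most $n$ in which $\Psi_{e,i}$ fails on a fraction at most $K_{e,i}\lambda_n$.
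\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Programs.} Write $\Psi_{e,i}$ in conjunctive normal form with at least one clause, and encode it as a string $P_{e,i}$. A literal $wv=v$ or $wv\ne v$ is written as the letters of $w$, in the order in which they act, followed by $\mathsf{eq}$ or $\mathsf{ne}$. A clause is written as its literals followed by $\mathsf{end}$. An \emph{occurrence} of $P_{e,i}$ means an occurrence of the string $\mathsf{end}\,P_{e,i}$. The trivial program is $\mathsf{eq}\ \mathsf{end}$.

\emph{The tiling.} Each point of $\Z^2$ carries a mark in $\{0,1\}$ and a program symbol. Fix a computable injection $(e,i)\mapsto\langle e,i\rangle$ into the nonnegative integers. For each $(e,i)$, forbid the finitely many patterns with both of these properties:
\begin{itemize}
\item the number of marks in the horizontal window of length $l_e=10\cdot4^e$ that starts at the origin is congruent to one of $5,\dots,18$ modulo $40$;
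\item no horizontal occurrence of $P_{e,i}$ starts in the rectangle $\mathcal R_{e,i}=[0,|P_{e,i}|)\times[0,2^{\langle e,i\rangle+1})$.
\end{itemize}
The first property reads one digit of $\alpha$, because
\begin{equation}\label{eq:digit}
l_e\alpha\in40\Z+10\cdot\Ind{e\in\cS}+[0,10/3].
\end{equation}
Apply Fact~\ref{fact:drs} to this list. The resulting tiles do not depend on $\cS$.

\emph{The test.} The generators are $g=g_1$, $g_2$, $g_3$, $a$, $b$, $c$, and a register $h$. A color is a tile together with a flag bit. The tile at $v$ determines the mark $\mu(v)$ and a program symbol $\sigma(v)$. The rule at $v$ is the conjunction of the following conditions.
\begin{itemize}
\item The generators $g_1,g_2,g_3$ commute at $v$, and the tiles at $v$ and $g_jv$ obey the constraint in direction $j$.
\item For each letter $s\in\{a^{\pm1},b^{\pm1},c^{\pm1}\}$, we have $sgv=gsv$ and $\sigma(sv)=\sigma(v)$.
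\item If $\sigma(v)$ is a letter $s$, then $hgv=sghv$, and $gv$ has the same flag as $v$.
\item If $\sigma(v)=\mathsf{eq}$, then $hgv=gv$, and the flag of $gv$ is $1$ exactly when the flag of $v$ is $1$ or $hv=v$. For $\sigma(v)=\mathsf{ne}$ the condition is the same, with $hv\ne v$ in place of $hv=v$.
\item If $\sigma(v)=\mathsf{end}$, then $hgv=gv$, the flag of $v$ is $1$, and the flag of $gv$ is $0$.
\end{itemize}

\emph{Proof of (1).} Mark every row by \eqref{eq:sturm}. If $e\in\cS$, repeat $P_{e,i}$ periodically on each row whose index is an odd multiple of $2^{\langle e,i\rangle}$. Repeat the trivial program on all other rows. For $e\notin\cS$ the first forbidden property never holds, by \eqref{eq:digit} and balance. For $e\in\cS$ the second never holds. So this configuration is the image of a valid tiling.

Fix $r$. For each row $0\le y<r$, choose a structure $V_y$ in which the formula of that row fails on a fraction at most $1/r$. Take the vertex set $(\prod_yV_y)\times\Z_r^3$. Copy the tiles of the box $[0,r)^3$, and let $g_1,g_2,g_3$ translate the torus. In row $y$, let $a,b,c$ act on the factor $V_y$.

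At each position, let $h$ act on $V_y$ by the word spelled by the run of letters just before that position in the infinite row. Let the flag record whether a completed literal of the current clause holds at the point of $V_y$. A vertex can be bad only where the torus wraps around or where the formula of its row fails. One cut makes each $g$-cycle balanced. This is a $(4/r)$-model.

\emph{Proof of (2).} Take a structure of size $n$ and defect $\beta=\lambda_n$. By compactness there is $R$ such that no valid tiling of the box $[-R,R]^3$ shows a forbidden $(e,i)$-pattern at the origin. Such an $R$ can be found by exhaustive search.

Call a vertex \emph{clean} if no bad vertex is within distance $R'=10(R+|P_{e,i}|)$ of it in the graph of the seven generators. At most $15^{R'}\beta n$ vertices are not clean. Let $V_0$ be the set of vertices at which an occurrence of $P_{e,i}$ starts, reading along $g$.

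If $v$ is clean, the tiles at $g_1^{j_1}g_2^{j_2}g_3^{j_3}v$ form a valid tiling of the box. If also $|\Sigma_{l_e}(v)|<5$, then \eqref{eq:digit} and $e\in\cS$ give the first forbidden property. The second must then fail, so $g_1^{j_1}g_2^{j_2}v\in V_0$ for some $(j_1,j_2)\in\mathcal R_{e,i}$. We may assume $(15^{R'}+l_e)\beta\le1/2$, since otherwise the claim is trivial for $K_{e,i}\ge2(15^{R'}+l_e)$. Lemma~\ref{lem:window} then gives
\[
|V_0|\ge\frac{n}{2|\mathcal R_{e,i}|}.
\]

Let $o\in V_0$ be clean. For $1\le j\le|P_{e,i}|$, let $w_j$ be the word spelled by the run of letters just before position $j$ of the occurrence, where $o$ is position $0$. By induction on $j$, the rule gives
\[
hg^jo=g^jw_jo .
\]
So $h$ fixes $g^jo$ exactly when $w_jo=o$. The flag therefore evaluates each clause at $o$, and the condition at $\mathsf{end}$ shows that $\Psi_{e,i}$ holds at $o$. Also $\sigma(g^jso)=\sigma(sg^jo)=\sigma(g^jo)$ for $s\in\{a,b,c\}$, so $so\in V_0$. Apply Lemma~\ref{lem:restrict} with $\epsilon=2|\mathcal R_{e,i}|15^{R'}\beta$. All the constants are computable from $(e,i)$.
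\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the metric of Section~\ref{sec:metric} for the test of Proposition~\ref{prop:universal}, and put $q=p^k$. Given $\Gamma$, define the computable rate
\[
\Gamma_0(n)=1+\lfloor\log_2\min\{\Gamma(n),n\}\rfloor .
\]
By Kleene's recursion theorem there is a machine that knows its own number $e$ and acts on input $i$ as follows.
\begin{enumerate}
\item It computes $\theta_j=\eta_{e,j}/K_{e,j}$ for $j\le i+1$.
\item Starting from $n_0=1$, it finds for $j=1,\dots,i$ the least $n_j>n_{j-1}$ with $1/\Gamma_0(n_j)<\theta_{j+1}$.
\item It examines all structures of size at most $n_i$. If $\Psi_{e,i}$ fails on a fraction less than $\eta_{e,i}$ in one of them, it runs forever. Otherwise it halts.
\end{enumerate}
If the machine ran forever, the structure it found would contradict Fact~\ref{fact:bclv}. So it halts on every input, and no such structure of size at most $n_i$ exists.

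Let $\cS$ contain $e$ and consist of machines that halt on every input. For $i\ge2$ and $n_{i-1}\le n\le n_i$, Proposition~\ref{prop:universal}(2) gives
\[
\lambda_n\ge\theta_i>\frac1{\Gamma_0(n_{i-1})}\ge\frac1{\Gamma_0(n)} .
\]
These intervals cover all large $n$. By Proposition~\ref{prop:universal}(1) and \eqref{eq:gap}, the capacity is $\log q$, and
\[
\Delta_n(\varepsilon)\ge\big(K\Gamma_0(n)\big)^{-1/c}-\frac1n\log\frac1{1-\varepsilon}\ge\frac1{\Gamma(n)}
\]
for all large $n$. For part (2), take $\cS=\{e\}$, so that $\alpha=4^{-e}$. For part (1), let $\cS$ be the set of all machines that halt on every input.
\end{proof}

We can now answer the question of \cite{ef} about the convergence of $F_n$.

\begin{corollary}
For the channel and metric of Theorem~\ref{thm:main}(1), $F_n(R)=0$ for each fixed $R<C$ and all large $n$. However, for every computable rate $\Gamma$,
\begin{equation}
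F_n\big(C-1/\Gamma(n)\big)\to1 .
\end{equation}
\end{corollary}
\begin{proof}
For $R<C$ and large $n$, Theorem~\ref{thm:ach} gives a code without errors of size $M\ge\exp(nR)$. Under the uniform prior on it, $p_e=U/M$, so $F(nR)=0$.

Put $s=n(C-1/\Gamma(n))$. Suppose that for some $\epsilon>0$ and infinitely many $n$ there is a prior with $F(s)\le1-2\epsilon$. By \eqref{eq:rcu} there is a code of size $\lceil\epsilon\exp(s)\rceil$ with error probability at most $1-\epsilon$. Thus $\Delta_n(1-\epsilon)\le1/\Gamma(n)+O(1/n)$ infinitely often. This contradicts \eqref{eq:main} for the rate $\Gamma_0$.
\end{proof}

\section{Discussion and Further research}\label{sec:discussion}

In the matched case, a block length of order $\delta^{-2}$ brings the rate within $\delta$ of the capacity. For the metric of Theorem~\ref{thm:log}, the length beyond which the gap stays below $\delta$ is $\exp(\delta^{-\Theta(1)})$. For the metric of Theorem~\ref{thm:main}(1), it grows faster than every computable function of $1/\delta$. In both cases the capacity has a simple value and, by Theorem~\ref{thm:conv}, the strong converse holds. Knowing the mismatch capacity therefore gives no general control of the performance at finite block length.

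The order of the quantifiers in Theorem~\ref{thm:main}(2) cannot be changed within our family. For rational $\alpha$ one can compute $M^*(n,0)$ and search for a length at which the gap to $\log q$ is below $\delta$. Products of codes without errors have no errors, so this search yields a computable rate of convergence. We leave open whether some other integer-valued metric is slower than all computable rates at once.

Our examples are special. The alphabets are very large, and the exact cancellation \eqref{eq:cancel} uses the absence of noise. We have not shown slow convergence for binary inputs, for channels with all transition probabilities positive, or for an open set of metrics. It would be useful to identify conditions on the channel and metric that restore a gap of order $n^{-1/2}$, and to find a small example in which no power law holds.

\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:normal}}
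Write the empty word as $g_1g_1^{-1}$. A new color consists of an old color, a claimed truth value for each statement in the rule, and a value $c_w\in\{1,2,3\}$ for each statement $wv=v$. Its mark is that of the old color.

A claim about $t(wv)$ is checked by a rule of type (C). The claim $wv=v$ is checked by a rule of type (E). The claim $wv\ne v$ is checked by three rules of type (C), which together require $c_w(wv)\ne c_w(v)$. One more rule of type (C), with $A'=\emptyset$, excludes the colors whose claims falsify the original rule.

If all the simple rules hold at $v$, its claims are true, and the original rule holds at $v$. Conversely, given an old structure, make all claims truthfully and let $c_w$ properly color the nontrivial cycles of $w$. The simple rules then hold wherever the original rule holds. Neither direction changes the permutations or the marks.

\subsection{Proof of Lemma~\ref{lem:fkn}}
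By hypercontractivity \cite[Ch.~10]{odonnell}, there is $K_1\ge1$, depending only on $p$, such that $\|P\|_4\le K_1\|P\|_2$ whenever $P_S=0$ for all $|S|>2$. H\"older's inequality then gives $\|P\|_2\le K_1^2\|P\|_1$.

First let $y$ take values in $\{0,1\}$, with mean $\bar y\le1/2$. Write $y=\Lambda+r$, where $\Lambda=\bar y+\sum_iy_{\{i\}}$. Put $\epsilon=\|r\|_2^2\le1$, $a_i=\|y_{\{i\}}\|_2^2$ and $a=\sum_ia_i$. If $\epsilon\ge\bar y/4$, the constant $0$ has error at most $4\epsilon$.

Otherwise $a>\bar y/4$, because $a+\epsilon=\bar y(1-\bar y)\ge\bar y/2$. On the other hand,
\[
a=\E[y(\Lambda-\bar y)]\le\bar y^{3/4}K_1\sqrt a .
\]
Together these bounds give $a\ge1/(64K_1^4)$. The function $P=\Lambda^2-\Lambda=r(r+1-2y)$ has $\|P\|_1\le2\sqrt\epsilon$. Its part of degree two is $2\sum_{i<j}y_{\{i\}}y_{\{j\}}$. If $a_1$ is the largest $a_i$, then
\[
2a(a-a_1)\le4\sum_{i<j}a_ia_j\le\|P\|_2^2\le4K_1^4\epsilon .
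\]
Hence $\|y-\bar y-y_{\{1\}}\|_2^2\le(1+128K_1^8)\epsilon$. Rounding $\bar y+y_{\{1\}}$ to $\{0,1\}$ gives an error probability at most four times as large. The case $\bar y>1/2$ follows by complementation.

Now let $y$ take values in a set of size $s$, and approximate each $\Ind{y=b}$ in this way by a function $\phi_b$. The total error is at most $K\nu(y)$. If it is at least $p^{-s}$, the lemma is trivial. Otherwise $\sum_b\phi_b=1$ everywhere, since this sum depends on at most $s$ coordinates. Two nonconstant $\phi_b$ that depended on different coordinates would both equal $1$ at some point. So all of them depend on the same coordinate, and together they define $\phi$.

\subsection{Proof of Lemma~\ref{lem:restrict}}
Keep each generator wherever it maps a point of $V_0$ into $V_0$, and extend it to a permutation of $V_0$. The generator and its inverse each change on at most $\epsilon|V_0|$ points of $V_0$. A word of length $l'$ then changes on at most $l'\epsilon|V_0|$ points. Sum over the words of $\Psi$, and add the points at which $\Psi$ failed before.

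\subsection{Proof of Lemma~\ref{lem:three}}
Let $\Psi$ have generators $g_1,\dots,g_k$ and total word length $l$. Put $s_j=b^{-j}ab^j$, and call $v$ \emph{active} if $cv=v$. The new formula has two conditions. First, one of $v,bv,\dots,b^{k-1}v$ is active. Second, if $v$ is active, then every $s_jv$ is active and $\Psi$ holds at $v$ with $s_j$ in place of $g_j$.

Given a structure $V$ for $\Psi$, act on $V\times\Z_k\times\Z_2$, with indices read modulo $k$, by
\[
a(v,j,x)=(g_jv,j,x),\qquad b(v,j,x)=(v,j+1,x),\qquad c(v,j,x)=(v,j,x+\Ind{j\ne0}).
\]
The new formula fails only at points $(v,0,x)$ for which $\Psi$ fails at $v$.

Conversely, suppose that the new formula fails on a fraction $\epsilon\le1/2$ of some structure. At least a fraction $1/(2k)$ of its vertices are active. Lemma~\ref{lem:restrict}, applied to them with the generators $s_j$, gives a structure in which $\Psi$ fails on a fraction at most $2k(l+1)\epsilon$. So $\eta$ may be replaced by $\min\{1/2,\eta/(2k(l+1))\}$.

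\end{document}
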